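# Maximal Capacity of Higher-Order Neural Networks: The Second-Order Term and the Limit Law

Claude

*Autonomous unpublished manuscript*

A zero-diagonal recurrent network of $n$ polynomial threshold elements of degree $d$ has $N=\binom{n-1}{d}$ weights per neuron. Venkatesh and Baldi showed that the number $M$ of random memories it can make stable is at most $(2+o(1))N$. It is shown here that $M=2N-(2+o(1))\sqrt{N\log n}$ in probability for every $d=o(n)$. Within this range, $M$ obeys the Gumbel limit law of a network of independent neurons if and only if $d=o(n/\log n)$.

## 1. INTRODUCTION

A higher-order neuron computes the sign of a polynomial in its binary inputs. In a zero-diagonal recurrent network of degree $d$, each of $n$ neurons applies a multilinear form of degree $d$, with $N=\binom{n-1}{d}$ adjustable weights, to the states of the others. Suppose random memories are presented one at a time, and let $M$ be the last time at which some choice of weights makes all of them fixed points. What is the distribution of $M$?

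Venkatesh and Baldi (1991, Theorem 4.4) proved that $2N$ is a maximal upper capacity. They obtained a matching lower capacity for $d=1$ from a result of Füredi (1986), and left higher degrees open for want of a linear independence estimate. Such estimates were later found by Abbe, Shpilka, and Wigderson (2015) and Baldi and Vershynin (2019), and Luh (2026) has reached the exact dimension threshold for fixed $d$. Rank estimates can be combined with region counting, as in Anthony (2026), to treat one neuron. A union bound then gives lower capacities for a network, so we claim no novelty for the leading term $2N$ at fixed degree.

These arguments do not locate $M$ to second order, because they give no information on the joint behavior of the neurons. The desired output of each neuron is an input to all the others. For $d=1$ this dependence is easily removed by discarding a few inputs. For $d\ge2$, discarding one input costs $Nd/(n-1)$ weights, which already exceeds the scale on which $M$ fluctuates. Our results are as follows.

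*Let $1\le d=o(n)$, and define $X_n$ by*

$$M=2N-\sqrt{\frac{N}{\log n}}\,\Big(2\log n-\tfrac12\log(4\pi\log n)+X_n\Big).\tag{1}$$

- *In probability, $M=2N-(2+o(1))\sqrt{N\log n}$ (Theorem 5.4).*
- *If $d=o(n/\log n)$, then $\mathbf P\{X_n\le x\}\to\exp(-e^{-x})$. Equivalently, the probability that $m$ memories can be stored is, up to a uniform $o(1)$, the $n$th power of the single-neuron formula of Cover (1965) (Theorem 5.3).*
- *If $d$ is not $o(n/\log n)$, this limit law is false (Theorem 5.3).*

Section 2 contains the definitions. Section 3 estimates the distance from a vector to the span of random extended memories. Section 4 uses this to replace the capacity of a neuron by a statistic whose response to one new memory can be computed. Section 5 treats the network.

*Notation.* We write $\mathbb B=\{-1,1\}$, $[n]=\{1,\dots,n\}$, and $t_-=\max(-t,0)$. Logarithms are natural. Throughout, $1\le d=d(n)=o(n)$, $n$ is large, and

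$$\nu=n-1,\qquad k_0=\lceil N^{0.4}\rceil,\qquad \eta=N^{-0.03}.$$

We have $N\ge\nu$ and $N\ge(\nu/d)^d$, so $C^d=N^{o(1)}$ for every constant $C\geq 1$.

A quantity is *negligible* if it is $O(N^{-A})$ for every fixed $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. All such bounds are uniform in the indices and deterministic vectors involved. We may therefore intersect $N^{O(1)}$ such events. We may also ignore their complements when integrating a variable with second moment $N^{O(1)}$.

The Euclidean norm is $|\cdot|$. For functions on a cube, $\|f\|_q$ and $\langle f,f'\rangle$ refer to the uniform measure. We write $f^{\le s}$ for the part of the multilinear expansion of $f$ of degree at most $s$, and $\nabla_l f$ for the coefficient of the $l$th variable in that expansion. The letter $\gamma$ denotes a standard normal variable, with density $\varphi$ and upper tail $\bar\Phi$.

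## 2. HIGHER-ORDER NEURAL NETWORKS

### 2.1. *Polynomial Threshold Units*

For $x\in\mathbb B^\nu$ put $x_I=\prod_{l\in I}x_l$, and call $\phi(x)=(x_I)_{|I|=d}\in\mathbb B^N$ the *extension* of $x$. A unit with weight vector $w\in\mathbb R^N$ computes the sign of $p_w(x)=w\cdot\phi(x)$. Note that $\|p_w\|_2=|w|$.

**LEMMA 2.1** (Bonami, 1970). *If $f$ has degree at most $D$ and $q\ge2$, then $\|f\|_q\le(q-1)^{D/2}\|f\|_2$.*

Apply Markov's inequality with a large fixed $q$. For fixed $\delta>0$, uniform $x$, and any $f$ of degree at most $2d$, this gives

$$|f(x)|\le N^\delta\|f\|_2\quad\text{w.o.p.}\tag{2}$$

### 2.2. *Capacity*

The memories $u^1,u^2,\dots$ are independent and uniform on $\mathbb B^n$. Let $u_{-i}\in\mathbb B^\nu$ be $u$ with coordinate $i$ deleted.

**DEFINITION 2.2.** Let $T_i$ be the largest $m$ for which some $w\in\mathbb R^N$ satisfies $u_i^\alpha\,p_w(u^\alpha_{-i})>0$ for all $\alpha\le m$. Put $M=\min_iT_i$.

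As in Venkatesh and Baldi (1991), no symmetry is imposed between the weights of different neurons. Thus $M\ge m$ exactly when some zero-diagonal network of degree $d$ makes the first $m$ memories stable. Any prescribed margin of operation can be met by scaling the weights.

Since $u_i^\alpha$ is independent of $u_{-i}^\alpha$, Schläfli's bound applies to each neuron.

**LEMMA 2.3** (see Venkatesh and Baldi, 1991, Lemma 4.2).

$$\mathbf P\{T_i\ge m\}\le P_N^m:=2^{-(m-1)}\sum_{j=0}^{N-1}\binom{m-1}{j}.$$

**LEMMA 2.4** (Tusnády; see Bretagnolle and Massart, 1989). *A binomial $(m,\frac12)$ variable $B$ can be coupled with $\gamma$ so that $|2B-m-\sqrt m\,\gamma|\le2+\gamma^2/4$.*

Put $m(s)=\lceil 2N-s\sqrt{2N}\rceil$. Lemma 2.4 gives

$$1-P_N^{m(s)}=\bar\Phi(s)+O(N^{-0.1}e^{-s^2/2}),\qquad 0\le s\le2\sqrt{\log n}.\tag{3}$$

## 3. THE SPAN OF THE EXTENDED MEMORIES

Let $x^1,x^2,\dots$ be independent and uniform on $\mathbb B^\nu$. Let $\Pi_j$ be the orthogonal projection onto the orthogonal complement of $\phi(x^1),\dots,\phi(x^j)$, and let $r_j\ge N-j$ be its rank. Distances from random tensors to subspaces of large codimension were studied by Vershynin (2020). We need codimensions below $\sqrt N$, and reach them by using the randomness of the subspace.

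Define

$$K_j(x,z)=\phi(x)\cdot\Pi_j\phi(z),\qquad \rho_j(x)=K_j(x,x),\qquad f_j=\rho_j-r_j,\qquad V_j=\|f_j\|_2^2.$$

The function $f_j$ has mean zero and degree at most $2d$. Let $\mathcal K_j$ be the self-adjoint operator $(\mathcal K_j\chi)(x)=\mathbf E_z[K_j(x,z)^2\chi(z)]$. With $\|\cdot\|_F$ the Frobenius norm,

$$\mathcal K_j1=\rho_j,\qquad \langle\chi,\mathcal K_j\chi\rangle=\|\Pi_jA_\chi\Pi_j\|_F^2,\quad\text{where } A_\chi=\mathbf E_x[\chi(x)\phi(x)\phi(x)^T].\tag{4}$$

**LEMMA 3.1.** *W.o.p., for every $j\le N-N^{0.6}$,*

$$r_j=N-j,\qquad V_j\le N^{1.02},\qquad \|\mathcal K_jf_j\|_2\le\tfrac18r_j\|f_j\|_2.$$

*Proof.* Omitting one sample replaces $\Pi_j$ by $\Pi_j+vv^T$, where $\Pi_jv=0$ and $|v|\in\{0,1\}$. The quadratic form in (4) then increases by

$$2|\Pi_jA_\chi v|^2+(v\cdot A_\chi v)^2\le2|A_\chi v|^2\le2\cdot9^d\|\chi\|_2^2.$$

The last step uses $w\cdot A_\chi v=\langle\chi,p_vp_w\rangle$ and Lemma 2.1 with $q=4$. Hence changing one sample changes $\mathcal K_j$ by at most $c=2\cdot9^d$ in operator norm.

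We use the matrix bounded differences inequality (Tropp, 2012, Corollary 7.5). It says that a self-adjoint $D\times D$ function of $j$ independent variables, with differences bounded in norm by $c$, deviates from its mean by more than $t$ with probability at most $2D\exp(-t^2/(8jc^2))$. Our operators are supported on the span of the products $x_Ix_J$, so we may take $D\le N^2$. Therefore

$$\|\mathcal K_j-\mathbf E\mathcal K_j\|\le N^{0.51}\quad\text{w.o.p.}\tag{5}$$

The law of the sample is invariant under changes of sign of the coordinates. So $\mathbf E\mathcal K_j$ is diagonal in the basis of monomials $x_R$, and in particular $\mathbf E\mathcal K_j1$ is constant. Applying (5) to the function $1$ gives $\|f_j\|_2\le N^{0.51}$. As $r_j\ge N^{0.6}$, (2) shows that $\rho_j(x^{j+1})>0$ w.o.p. Each new sample thus lowers the rank, so $r_j=N-j$ w.o.p. and $\mathbf Er_j\le N-j+1$.

Now let $\chi=x_R$ with $R\neq\emptyset$. The matrix $A_\chi^2$ is diagonal, and its $I$th entry is the indicator of $|I\cap R|=|R|/2$. By Markov's inequality, at most a fraction $2d/\nu$ of these entries are nonzero. By permutation symmetry, every diagonal entry of $\mathbf E\Pi_j$ equals $\mathbf Er_j/N$. The eigenvalue of $\mathbf E\mathcal K_j$ at $x_R$ is therefore nonnegative and at most

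$$\mathbf E\operatorname{tr}(\Pi_jA_\chi^2)\le(2d/\nu)\,\mathbf Er_j=o(N-j).$$

Since $f_j$ has mean zero, this and (5) prove the last assertion. ∎

The last assertion makes $V_j$ contract as samples are added, and this improves the variance bound.

**LEMMA 3.2.** *Put $\kappa_j=\max(N-j,\lceil N^{0.6}\rceil)$. W.o.p., $V_j\le N^{0.1}\kappa_j$ for all $j\le N$.*

*Proof.* Condition on the first $j$ samples and drop the subscript $j$. With $z=x^{j+1}$ we have $\Pi_{j+1}=\Pi-vv^T$, where $v=\Pi\phi(z)/\sqrt{\rho(z)}$. Here and below, terms with a vanishing denominator are zero; note that $\rho(z)=0$ forces $K(\cdot,z)=0$. Thus

$$V_{j+1}=V-2\langle f,p_v^2\rangle+\operatorname{Var}_x(p_v(x)^2),\qquad\|p_v^2\|_2^2\le9^d.\tag{6}$$

The conditional mean of $\langle f,p_v^2\rangle$ is $\Gamma=\mathbf E_z[(\mathcal Kf)(z)/\rho(z)]$. Since $\mathcal Kf=\mathcal K\rho-r\rho$, symmetrization gives

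$$\Gamma\ge\tfrac12\mathbf E_{x,z}\Big[K(x,z)^2\Big(\frac{\rho(x)}{\rho(z)}+\frac{\rho(z)}{\rho(x)}\Big)\Big]-r\ge\mathbf E_{x,z}K(x,z)^2-r=0.\tag{7}$$

Suppose now that $\kappa_{j+1}<\kappa_j$ and that the conclusions of Lemma 3.1 hold at $j$, so that $r=\kappa_j$. From $r/\rho=1-f/\rho$ and $\langle1,\mathcal Kf\rangle=V$ we get

$$r\Gamma=V-\mathbf E_z[f\,\mathcal Kf/\rho].$$

The set $\{\rho\ge r/2\}$ contributes at most $V/4$ to the last expectation. Its complement has negligible measure by (2), and there $|f|\le N$ and $|\mathcal Kf|\le N\rho$. Hence

$$r\Gamma\ge\tfrac34V-1.\tag{8}$$

Call $j$ *regular* if $\kappa_{j+1}=\kappa_j$ or the conclusions of Lemma 3.1 hold at $j$. Put $U_j=V_j/\kappa_j$, so that $U_0=0$. At a regular $j$, (6)–(8) give

$$\mathbf E[U_{j+1}\mid x^1,\dots,x^j]\le U_j+2\cdot9^d/\kappa_{j+1}.$$

Stop at the first $j$ that is irregular or has $U_j>N^{0.1}$. Since $\sum_{j\le N}1/\kappa_j=O(\log N)$, the total upward drift is $N^{o(1)}$. By (6), the centered increments before stopping are $O((9^dN^{0.1}/\kappa_j)^{1/2})$. Azuma's inequality bounds the probability that the stopped process exceeds $N^{0.1}$ by $\exp(-N^{0.1-o(1)})$. Finally, all $j$ are regular w.o.p. ∎

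**PROPOSITION 3.3.** *Let $a\in\mathbb R^N$ and $j\le N-k_0$. W.o.p., $r_j=N-j$ and*

$$|\Pi_ja|^2=(1+O(\eta))\,\frac{N-j}{N}\,|a|^2.$$

*Proof.* For $l\le N-k_0$, Lemma 3.2 gives $\|f_l\|_2\le2N^{-0.05}(N-l)$. By (2) and induction on $l$, w.o.p. all these $l$ satisfy

$$r_l=N-l,\qquad\rho_l(x^{l+1})=(1+O(N^{-0.04}))(N-l).$$

Let $e_l$ be the unit vector in the direction of $\Pi_la$, or a fixed unit vector if $\Pi_la=0$. Then

$$|\Pi_{l+1}a|^2=|\Pi_la|^2\Big(1-\frac{p_{e_l}(x^{l+1})^2}{\rho_l(x^{l+1})}\Big).$$

Put $\zeta_l=\min(p_{e_l}(x^{l+1})^2,N^{0.01})$. By (2), the truncation is w.o.p. inactive, and $\zeta_l$ has conditional mean $1-O(1/N)$ given the past. Since $\sum_{l<j}N^{0.02}(N-l)^{-2}\le N^{-0.38}$, Azuma's inequality gives, w.o.p.,

$$\sum_{l<j}\frac{\zeta_l}{N-l}=\log\frac N{N-j}+O(N^{-0.1}).$$

The logarithm of the $l$th factor in the recursion is $-(1+O(N^{-0.04}))\zeta_l/(N-l)$. Summing over $l<j$ proves the claim. ∎

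## 4. A SINGLE NEURON

In this section the examples $(x^\alpha,y_\alpha)$ are independent and uniform on $\mathbb B^\nu\times\mathbb B$. Let $T$ be the largest $m$ for which some $w$ has $y_\alpha p_w(x^\alpha)>0$ for all $\alpha\le m$.

### 4.1. *The Cone of Solutions*

Write $\operatorname{pr}(b,C)$ for the point of a closed convex set $C$ nearest to $b$. Let $g$ be a standard Gaussian vector in $\mathbb R^N$, independent of the examples, and define

$$C_m=\{w:y_\alpha p_w(x^\alpha)\ge0\text{ for }\alpha\le m\},\qquad w_m=\operatorname{pr}(g,C_m),\qquad Z_m=|w_m|^2.$$

The sequence $Z_m$ is nonincreasing and at most $|g|^2$. Let $h_m=p_{w_m/|w_m|}$, using a fixed unit vector if $w_m=0$. For $S\subseteq[m]$, let $\Pi_S$ project onto the orthogonal complement of $\{\phi(x^\alpha):\alpha\in S\}$.

The next lemma is a form of the projection identities for hyperplane arrangements of Klivans and Swartz (2011) and Kabluchko (2020). It requires no general position hypothesis.

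**LEMMA 4.1.** *Fix $x^1,\dots,x^m$ and $b\in\mathbb R^N$. There is a bijection $y\mapsto S$ from $\mathbb B^m$ to the subsets of $[m]$ such that $\operatorname{pr}(b,C_m)=\Pi_Sb$.*

*Proof.* Let $C$ be a closed convex cone, let $v$ be a vector, and put $C^\pm=\{w\in C:\pm v\cdot w\ge0\}$. We claim that, as multisets,

$$\{\operatorname{pr}(b,C^+),\operatorname{pr}(b,C^-)\}=\{\operatorname{pr}(b,C),\operatorname{pr}(b,C\cap v^\perp)\}.$$

Say $\operatorname{pr}(b,C)\in C^+$, so that it equals $\operatorname{pr}(b,C^+)$. If $\operatorname{pr}(b,C^-)$ were not in $v^\perp$, it would be a local, hence global, minimizer of the distance over $C$, contrary to uniqueness. This proves the claim.

Applying the claim to each of the $m$ constraints in turn shows that the multiset of projections indexed by $y$ equals $\{\Pi_Sb\}_{S\subseteq[m]}$. ∎

We always choose the first valid bijection in a fixed list, which makes the choice measurable. Take $b=g+b'$ with $b'$ deterministic. Since the labels are uniform, *the set $S$ is uniform and independent of $(x^1,\dots,x^m,g)$.* We may therefore condition on $S$ and apply Proposition 3.3 and the chi-square tail bound. With $k=N-|S|$ and any deterministic $a$, w.o.p.

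$$\begin{aligned}k\ge k_0&\ \Longrightarrow\ |\Pi_Sg|^2=k+O(k^{0.55}),\quad|\Pi_Sa|^2=(1+O(\eta))\,k|a|^2/N,\\ k<k_0&\ \Longrightarrow\ |\Pi_Sg|^2\le2k_0,\quad|\Pi_Sa|^2\le2k_0|a|^2/N.\end{aligned}\tag{9}$$

The second line follows by passing to a subset of $S$ of size $N-k_0$.

We now compute the effect of one new example. This is a rigorous cavity calculation in the spirit of Mézard (1989).

**LEMMA 4.2.** *Let $m\le3N$ and $H=y_{m+1}h_m(x^{m+1})$. W.o.p., $|H|\le N^{0.001}$, and $Z_m\ge4k_0$ implies both $T\ge m$ and*

$$Z_m-Z_{m+1}=(H_-)^2+O(N^{-0.02}).$$

*Proof.* The bound on $H$ is (2). Write $w_m=\Pi_Sg$. By (9), $Z_m\ge4k_0$ forces $k\ge k_0$. Proposition 3.3 then shows that w.o.p. the extensions indexed by $S$ are linearly independent, and that $\Pi_S\phi(x^\alpha)\neq0$ for $\alpha\notin S$. Almost surely, $w_m$ satisfies the latter constraints strictly. By linear independence, a small perturbation makes the constraints in $S$ strict as well. Hence $T\ge m$.

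For the formula, condition on $v=y_{m+1}\phi(x^{m+1})$. For $0\le t\le\eta$ put

$$w(t)=\operatorname{pr}(g+tv,C_m)=\Pi_{S_t}(g+tv),\qquad F(t)=|w(t)|^2,\qquad\omega(t)=v\cdot w(t).$$

The path $w$ is Lipschitz, and it agrees with an affine function on each of the finitely many sets $\{t:S_t=S\}$. So, for almost every $t$,

$$F'(t)=2\omega(t),\qquad\omega'(t)=|\Pi_{S_t}v|^2\in[0,N].$$

For each fixed $t$, (9) shows that w.o.p.

$$F(t)\le3k_0\quad\text{or}\quad|\Pi_{S_t}v|^2=(1+O(\eta))F(t).\tag{10}$$

By Fubini's theorem and Markov's inequality, w.o.p. (10) fails only on a set of $t$ of measure at most $N^{-3}$. We may also assume that $Z:=Z_m$ lies in $[4k_0,2N]$.

If $H\ge0$, then $w_{m+1}=w_m$ and there is nothing to prove. Otherwise $\omega(0)=H\sqrt Z<0$. Let $t_*$ be the first zero of $\omega$, or $\eta$ if there is none. On $[0,t_*]$ we have $\omega(0)\le\omega\le0$, so $F(t)=(1+O(\eta))Z>3k_0$. By (10),

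$$\omega(t)=H\sqrt Z+(1+O(\eta))Zt+O(N^{-2}),\qquad0\le t\le t_*.$$

Since $\eta\sqrt Z\ge N^{0.17}$ and $|H|\le N^{0.001}$, it follows that $t_*<\eta$. Thus $\omega(t_*)=0$ and

$$t_*=(1+O(\eta))|H|/\sqrt Z+O(N^{-2}/Z).$$

The point $w(t_*)$ lies in $C_{m+1}$. The vector $g-w(t_*)$ is orthogonal to it and has nonpositive inner product with every point of $C_{m+1}$. Hence $w(t_*)=w_{m+1}$, and

$$Z_m-Z_{m+1}=-2\int_0^{t_*}\omega(t)\,dt=(1+O(\eta))H^2+O(1/N).\qquad∎$$

### 4.2. *A Proxy for the Capacity*

Each example lowers $Z_m$ by about $\frac12$ on average, so $m+2Z_m$ should predict $T$. Accordingly, put

$$m_0=2N-\lceil N^{0.505}\rceil,\qquad\xi=\frac{2N-m_0-2Z_{m_0}}{\sqrt{2N}},\qquad\tau=\frac{2N-T}{\sqrt{2N}}.$$

For $m=m_0$ or $m_0-1$, Hoeffding's inequality and (9) give, w.o.p.,

$$N^{0.5}\le k\le N^{0.505},\qquad Z_m=k+O(N^{0.28}).\tag{11}$$

**LEMMA 4.3.** (a) *There is a standard normal $\gamma$, depending only on $S$ and on independent auxiliary randomness, with $|\xi-\gamma|\le N^{-0.1}$ w.o.p.*

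(b) *For $0\le s\le2\sqrt{\log n}$, the symmetric difference of $\{\tau>s\}$ and $\{\xi>s\}$ has probability $O(N^{-0.01}e^{-s^2/2})$.*

*Proof.* By (11), $\sqrt{2N}\,\xi=2|S|-m_0+O(N^{0.28})$ w.o.p. Lemma 2.4 gives (a).

The variable $(H_-)^2$ of Lemma 4.2 has conditional mean exactly $\frac12$, given $g$ and the first $m$ examples. Truncate it at $N^{0.002}$, which changes this mean negligibly, and apply Azuma's inequality. Together with Lemma 4.2, this shows that w.o.p.

$$Z_m=Z_{m_0}-\tfrac12(m-m_0)+O(N^{0.485})$$

for every $m\in(m_0,m_0+3N^{0.505}]$ with $Z_{m-1}\ge4k_0$. By induction, $Z_m\ge4k_0$, and hence $T\ge m$, whenever $m_0\le m\le m_0+2Z_{m_0}-N^{0.49}$. Thus $\tau\le\xi+N^{-0.01}$ w.o.p.

Up to a negligible event, both events in (b) are therefore contained in $\{\xi>s-N^{-0.01}\}$. By (a), this event has probability $\bar\Phi(s)+O(N^{-0.01}e^{-s^2/2})$. On the other hand, each of the two has probability at least $\bar\Phi(s)-O(N^{-0.1}e^{-s^2/2})$. For $\xi$ this follows from (a), and for $\tau$ from Lemma 2.3 and (3). ∎

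### 4.3. *The Separating Polynomial*

Put $c_*=\mathbf E|\gamma|^3=2\sqrt{2/\pi}$.

**LEMMA 4.4.** *Let $h=h_{m_0-1}$.*

(a) *W.o.p., $\|h\|_4=O(1)$, $\|\nabla_lh\|_4=O(\sqrt{d/n}+\eta)$ for every $l$, and*

$$\sum_{\alpha<m_0}y_\alpha h(x^\alpha)=\big(\sqrt{2/\pi}+O(\eta)\big)N.$$

(b) *If $d\ge\sqrt n$, then*

$$\mathbf E\big\|(h^2-1)^{\le3d/2}\big\|_2^2+\mathbf E\big\|(h|h|-c_*h)^{\le5d/2}\big\|_2^2\le2^{-d/3}.$$

*Proof.* By (11), we may assume $k\ge\sqrt N$, and w.o.p. $h=(1+O(\eta))\tilde h$, where $\tilde h=k^{-1/2}p_{\Pi_Sg}$. Given $S$ and $\Pi_S$, the function $\tilde h$ is a centered Gaussian process. By (9) and polarization, for each fixed $x,x'$ its covariance is w.o.p.

$$\theta(x,x')+O(\eta),\qquad\text{where }\theta(x,x')=\phi(x)\cdot\phi(x')/N.\tag{12}$$

Likewise, the variance of $\nabla_l\tilde h(x)$ is w.o.p. $(1+O(\eta))d/\nu$, because $|\nabla_l\phi(x)|^2=Nd/\nu$.

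(a) By Fubini's theorem, w.o.p. these variance estimates hold for all but a fraction $N^{-10}$ of the points $x$. Averaging over $g$ then gives

$$\mathbf E_g\|\tilde h\|_1=\sqrt{2/\pi}+O(\eta),\qquad\mathbf E_g\|\tilde h\|_4^4=O(1),\qquad\mathbf E_g\|\nabla_l\tilde h\|_4^4=O(d^2/n^2).$$

By Lemma 2.1, the three norms are $3^{d/2}k^{-1/2}$-Lipschitz in $g$. Gaussian concentration puts each within $\eta$ of its conditional mean w.o.p.

Finally, $y_\alpha h(x^\alpha)=|h(x^\alpha)|$, and this vanishes for $\alpha\in S$. Condition on $S$, $g$, and the inputs indexed by $S$. Then $h$ is fixed, while the other $N+O(N^{0.505})$ inputs are independent and uniform. Truncation by (2) and Hoeffding's inequality give the sum.

(b) Let $\sigma(t)=t^2-1$ and $q=2$, or let $\sigma(t)=t|t|-c_*t$ and $q=3$. In both cases the Hermite expansion of $\sigma$ starts at degree $q$. Hence $|\mathbf E\sigma(\gamma)\sigma(\gamma')|=O(|\theta|^q)$ for standard normal variables with correlation $\theta$.

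Two centered Gaussian pairs whose covariances differ by $O(\eta)$ can be coupled within $O(\sqrt\eta)$ in $L^4$, by using the square roots of the covariance matrices. Also $|\sigma'(t)|=O(1+|t|)$. So (12) gives

$$\mathbf E[\sigma(h(x))\sigma(h(x'))]=O(|\theta(x,x')|^q+\sqrt\eta).$$

Average over uniform $x$, with $x'$ obtained by flipping each bit independently with probability $\frac14$. Writing $\widehat{\sigma\circ h}(R)$ for the coefficient of $x_R$, we get

$$\mathbf E\sum_R2^{-|R|}\,\widehat{\sigma\circ h}(R)^2=O(\mathbf E|\theta|^q+\sqrt\eta).\tag{13}$$

For independent uniform $d$-sets $I_1,I_2,\dots$, we have $\mathbf E\theta^j=\mathbf E2^{-|I_1\triangle\cdots\triangle I_j|}$. If $R$ is fixed with $|R|\le3d$, then

$$\mathbf E2^{-|R\triangle I_1|}=2^{-|R|-d}\,\mathbf E4^{|R\cap I_1|}\le2^{-|R|-d}(1+3d/\nu)^{3d}.$$

Thus $\mathbf E|\theta|^j\le2^{-jd+o(d)}$ for $j=2,4$, and by Cauchy–Schwarz also for $j=3$. Moreover $\sqrt\eta\le2^{-3d}$ for large $n$. By (13), the expected squared norm of $(\sigma\circ h)^{\le(q-1/2)d}$ is at most $2^{-d/2+o(d)}$. ∎

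## 5. MAXIMAL CAPACITY

Apply Section 4 to each neuron $i$, with examples $(u^\alpha_{-i},u_i^\alpha)$ and a common vector $g$. This defines $\tau_i$ and $\boldsymbol\xi=(\xi_1,\dots,\xi_n)$. Since $(2N-M)/\sqrt{2N}=\max_i\tau_i$, Lemma 4.3(b) gives

$$\Big|\mathbf P\{M\ge m(s)\}-\mathbf P\{\max_i\xi_i\le s\}\Big|=O(nN^{-0.01}e^{-s^2/2}),\qquad0\le s\le2\sqrt{\log n}.\tag{14}$$

### 5.1. *Dependence between Neurons*

For smooth $\Psi:\mathbb R^n\to\mathbb R$, put

$$L_r=\sup_z\sum_{i_1,\dots,i_r}|\partial_{i_1}\cdots\partial_{i_r}\Psi(z)|.$$

We first bound the dependence from above, using Lindeberg's replacement method. For its use with smoothed maxima, see Chatterjee (2005).

**PROPOSITION 5.1.** *If $\boldsymbol\gamma$ has $n$ independent standard normal coordinates, then*

$$|\mathbf E\Psi(\boldsymbol\xi)-\mathbf E\Psi(\boldsymbol\gamma)|=O\big(L_2\,d/n+(L_1+L_2+L_3)\,n^{-0.01}\big).$$

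*Proof.* For one memory $\alpha\le m_0$ at a time, replace the $n$ labels $u_i^\alpha$ by fresh independent signs, leaving all inputs unchanged. At every stage, each individual neuron has examples distributed as in Section 4. At the last stage, the sets $S$ of the $n$ neurons are independent. By Lemma 4.3(a), the expectation of $\Psi$ is then $\mathbf E\Psi(\boldsymbol\gamma)+O(L_1N^{-0.1})$.

Consider the step that changes the labels of $u=u^\alpha$. Condition on $g$ and on the other $m_0-1$ memories with their current labels. Let $h_i$ be the polynomial of Lemma 4.4 that these data determine for neuron $i$. We regard it as a function on $\mathbb B^n$ that does not depend on $u_i$. Let $\boldsymbol\xi^-$ be the vector obtained when the values of $Z$ for these $m_0-1$ examples replace $Z_{m_0}$ in the definition of $\xi$.

Adding $u$ with label $y_i$ raises $\xi_i^-$ by $\sqrt{2/N}\,D_i$, where $D_i$ is the decrease of $Z$ for neuron $i$. Put $\psi_i=h_i|h_i|$. By Lemma 4.2 and (11), w.o.p.

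$$D_i=\tfrac12\big(h_i(u)^2-y_i\psi_i(u)\big)+O(N^{-0.02}),\qquad0\le D_i\le2N^{0.002}.\tag{15}$$

Expand $\Psi$ to second order at $\boldsymbol\xi^-$. The expected remainder is $O(L_3N^{-1.49})$. The pair $(u_{-i},y_i)$ has the same law whether $y_i=u_i$ or $y_i$ is fresh. So the first-order terms and the diagonal second-order terms agree exactly in conditional expectation.

For $i\ne j$, (15) shows that the two conditional expectations of $D_iD_j$ differ by $\frac14\mathcal E_{ij}$, where

$$\mathcal E_{ij}=\langle u_i\psi_i,u_j\psi_j\rangle-\langle u_i\psi_i,h_j^2\rangle-\langle u_j\psi_j,h_i^2\rangle.$$

This holds up to errors whose maximum has expectation $O(N^{-0.018})$. There are fewer than $2N$ steps, so it remains to prove

$$\mathbf E\max_{i\ne j}|\mathcal E_{ij}|=O(d/n+n^{-0.01}).\tag{16}$$

By Lemma 4.4(a), w.o.p. both $\|\nabla_j\psi_i\|_2$ and $\|\nabla_j(h_i^2)\|_2$ are at most

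$$2\|h_i\|_4\|\nabla_jh_i\|_4=O(\sqrt{d/n}+\eta).$$

Consequently,

$$\langle u_i\psi_i,u_j\psi_j\rangle=\langle\nabla_j\psi_i,\nabla_i\psi_j\rangle=O(d/n+\eta^2),$$

$$\langle u_i\psi_i,h_j^2\rangle=\langle\psi_i,\nabla_i(h_j^2)\rangle=O(\sqrt{d/n}+\eta).$$

This proves (16) if $d<\sqrt n$.

For $d\ge\sqrt n$ we improve the second estimate. Since $u_i\psi_i$ has mean zero,

$$\langle u_i\psi_i,h_j^2\rangle=c_*\langle u_ih_i,h_j^2-1\rangle+\langle u_i(\psi_i-c_*h_i),h_j^2-1\rangle.$$

The function $u_ih_i$ has degree $d+1$, and $h_j^2-1$ has degree at most $2d$. So the two terms involve only the low-degree parts estimated in Lemma 4.4(b). By Cauchy–Schwarz, their expected absolute values are $O(2^{-d/6})$. Summing over $i,j$ completes the proof of (16). ∎

We next exhibit a fluctuation common to all the neurons. Put $N'=\binom n{d+1}=nN/(d+1)$ and

$$J(u,u')=\sum_{|R|=d+1}u_Ru'_R,\qquad Q=\Big(\binom{m_0}2N'\Big)^{-1/2}\sum_{\alpha<\alpha'\le m_0}J(u^\alpha,u^{\alpha'}).$$

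Then $\mathbf EQ=0$ and $\mathbf EQ^2=1$. Up to centering and scaling, $Q$ is the squared norm of the outer-product weights.

Hall (1984, Theorem 1) shows that such a normalized sum, for a symmetric kernel with zero conditional means, is asymptotically standard normal provided

$$\frac{\mathbf EJ_2^2+m_0^{-1}\mathbf EJ^4}{(\mathbf EJ^2)^2}\to0,\qquad\text{where } J_2(u,u')=\mathbf E_zJ(u,z)J(z,u').$$

Here $J_2=J$ and $\mathbf EJ^2=N'$, while $\mathbf EJ^4\le9^{d+1}N'^2$ by Lemma 2.1. So $Q$ converges in law to $\gamma$.

**PROPOSITION 5.2.** *If $d\ge\sqrt n$, then*

$$\mathbf E[Q\,\Psi(\boldsymbol\xi)]=-\frac2\pi\sqrt{\frac{d+1}n}\;\mathbf E\sum_i\partial_i\Psi(\boldsymbol\xi)+O\big((L_1+L_2)2^{-d/7}\big).$$

*Proof.* Use the notation of the preceding proof, with the true labels and with $u=u^{m_0}$ left out. Put

$$\Theta(u)=((m_0-1)N')^{-1/2}\sum_{\alpha<m_0}J(u^\alpha,u).$$

This polynomial is homogeneous of degree $d+1$, and $\mathbf E\|\Theta\|_2^2=1$. The memories are exchangeable and $\Theta$ has mean zero in $u$. Therefore

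$$\mathbf E[Q\Psi(\boldsymbol\xi)]=\sqrt{m_0/2}\;\mathbf E\big[\Theta(u)\big(\Psi(\boldsymbol\xi)-\Psi(\boldsymbol\xi^-)\big)\big].$$

By a first-order expansion and (15), the right side equals

$$\sqrt{m_0/N}\;\mathbf E\sum_i\partial_i\Psi(\boldsymbol\xi^-)\,\big\langle\Theta,\tfrac12(h_i^2-u_i\psi_i)\big\rangle+O\big((L_1+L_2)N^{-0.02}\big).$$

By Lemma 4.4(b), the $i$th inner product differs from $-\frac12c_*\langle\Theta,u_ih_i\rangle$ by $O(2^{-d/6})$ in $L^1$. The kernel $J$ reproduces homogeneous polynomials of degree $d+1$. So Lemma 4.4(a) gives, w.o.p.,

$$\langle\Theta,u_ih_i\rangle=\frac{\sum_{\alpha<m_0}u_i^\alpha h_i(u^\alpha)}{\sqrt{(m_0-1)N'}}=\frac{(\sqrt{2/\pi}+O(\eta))N}{\sqrt{(m_0-1)N'}}.$$

The resulting coefficient of $\partial_i\Psi(\boldsymbol\xi^-)$ is $-(2/\pi)\sqrt{N/N'}+O(\eta)$. Replacing $\boldsymbol\xi^-$ by $\boldsymbol\xi$ costs $O(L_2N^{-0.49})$. Since $n2^{-d/6}+N^{-0.02}=O(2^{-d/7})$, the result follows. ∎

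### 5.2. *The Limit Theorems*

Put

$$a_n=\sqrt{2\log n},\qquad b_n=a_n-\frac{\log(4\pi\log n)}{2a_n},\qquad\Lambda_\lambda(z)=\frac1\lambda\log\sum_{i=1}^ne^{\lambda z_i}.$$

The variable in (1) is $X_n=a_n(\max_i\tau_i-b_n)$. The function $\Lambda_\lambda$ exceeds $\max_iz_i$ by an amount between $0$ and $(\log n)/\lambda$. Its first partial derivatives sum to one, and it has $L_r=O(\lambda^{r-1})$ for $r\le3$.

**THEOREM 5.3.** *For zero-diagonal networks of degree $1\le d=o(n)$, the following are equivalent:*

(i) *$d=o(n/\log n)$;*

(ii) *$\mathbf P\{X_n\le x\}\to\exp(-e^{-x})$ for every real $x$;*

(iii) *$\sup_{m\ge1}\big|\mathbf P\{M\ge m\}-(P_N^m)^n\big|\to0$.*

*Proof.* Fix $x$ and put $s=b_n+x/a_n$. Then $\{X_n\le x\}=\{M\ge m(s)\}$ and

$$n\bar\Phi(s)\sim n\varphi(s)/s\to e^{-x}.$$

By (3), $(P_N^{m(s)})^n\to\exp(-e^{-x})$. Both terms in (iii) are monotone in $m$, and the limit is a continuous distribution function. Hence (ii) and (iii) are equivalent. For this $s$, the right side of (14) tends to zero. So (ii) is also equivalent to

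$$\mathbf P\{\max_i\xi_i\le b_n+x/a_n\}\to\exp(-e^{-x})\quad\text{for every }x.\tag{17}$$

*Suppose (i) holds.* Fix $B>1$, put $\lambda=Bs$, and take

$$\Psi(z)=\exp\Big(-\sum_ie^{\lambda(z_i-s)}\Big).$$

Then $L_r=O(\lambda^r)$ for $r\le3$. Since $\lambda^2d/n\to0$, Proposition 5.1 gives $\mathbf E\Psi(\boldsymbol\xi)-\mathbf E\Psi(\boldsymbol\gamma)\to0$. Moreover,

$$\big|\Psi(z)-\mathbf 1\{\max_iz_i\le s\}\big|\le\sum_ie^{-\lambda|z_i-s|}.$$

At $z=\boldsymbol\gamma$, the right side has expectation at most

$$\frac{2n\varphi(s)}{\lambda-s}=\frac{2e^{-x}}{B-1}+o(1).$$

By Lemma 4.3(a), the same asymptotic bound holds at $z=\boldsymbol\xi$. Also $\mathbf P\{\max_i\gamma_i\le s\}\to\exp(-e^{-x})$. Letting $n\to\infty$ and then $B\to\infty$ proves (17).

*Suppose (17) holds but (i) fails.* Pass to a subsequence on which

$$\frac2\pi\,a_n\sqrt{\frac{d+1}n}\ge c>0.$$

Then $d\ge\sqrt n$ eventually. By (17), $Y_n=a_n(\Lambda_n(\boldsymbol\xi)-b_n)$ converges in law to a variable $X$ with distribution function $\exp(-e^{-x})$.

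Fix $y>0$ and a smooth nonincreasing function $G$ equal to $1$ on $(-\infty,-y-1]$ and to $0$ on $[-y,\infty)$. Apply Proposition 5.2 to $\Psi=G(a_n(\Lambda_n-b_n))$, which has $L_1+L_2=O(n^2)$. Integration by parts against the density of $X$ gives

$$\liminf_n\mathbf E[Q\,G(Y_n)]\ge-c\,\mathbf EG'(X)=c\,\mathbf E[(e^{-X}-1)G(X)]\ge c\,(e^y-1)\,\mathbf EG(X).$$

On the other hand, $Q$ is asymptotically normal with $\mathbf EQ^2=1$. Splitting according to whether $Q>t$, we get for every $t>0$

$$\limsup_n\mathbf E[Q\,G(Y_n)]\le t\,\mathbf EG(X)+e^{-t^2/2}.$$

Choose $t=\sqrt{2e^{y+1}}$. Then $e^{-t^2/2}=\mathbf P\{X\le-y-1\}\le\mathbf EG(X)$, and so

$$c\,(e^y-1)\le\sqrt{2e^{y+1}}+1.$$

This is false for large $y$. ∎

The second-order term survives beyond the range of the limit law.

**THEOREM 5.4.** *For zero-diagonal networks of any degree $1\le d=o(n)$,*

$$\frac{2N-M}{\sqrt{N\log n}}\to2\quad\text{in probability}.$$

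*In particular, $2\binom{n-1}d$ is the maximal capacity.*

*Proof.* By Theorem 5.3 and passage to subsequences, we may assume $d\ge\sqrt n$. Then $nN^{-0.01}\to0$. By (14), it suffices to show that $\max_i\xi_i/a_n\to1$ in probability.

Apply Proposition 5.1 to $\Lambda_\lambda$ with $\lambda=Ba_n$ and $B$ fixed. This gives

$$\big|\mathbf E\max_i\xi_i-\mathbf E\max_i\gamma_i\big|\le\frac{a_n}{2B}+O(Ba_nd/n)+o(1).$$

Since $B$ is arbitrary and $\mathbf E\max_i\gamma_i\sim a_n$, we get $\mathbf E\max_i\xi_i\sim a_n$. By Lemma 4.3(a),

$$\mathbf E\max\big(\max_i\xi_i-a_n,\,0\big)\le n\,\mathbf E\max(\gamma-a_n,0)+o(1)=o(1).$$

These two estimates imply $\mathbf E|\max_i\xi_i-a_n|=o(a_n)$. ∎

## 6. CONCLUDING OBSERVATIONS

1. The change at $d\asymp n/\log n$ is caused by recurrence. Suppose the network must instead map each $u^\alpha$ to an independent random vector. Then the sets $S$ of different neurons are independent, and Lemma 4.3 gives statements (ii) and (iii) of Theorem 5.3 for every $d=o(n)$.

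2. Some restriction on the degree is needed even for the leading term. A zero-diagonal network cannot stabilize two memories at Hamming distance one. The events that particular pairs are at this distance are pairwise independent, each with probability $n2^{-n}$. By Chebyshev's inequality, $M=O(2^{n/2}/\sqrt n)$ in probability, whatever the degree. Thus $M=o(N)$ if $d/n$ tends to a constant whose binary entropy exceeds $\frac12$.

3. Proposition 5.2 suggests that two neurons have correlation asymptotic to $4d/(\pi^2n)$. Condition (i) of Theorem 5.3 would then correspond to the classical condition of Berman (1964) for Gaussian maxima. By analogy with Mittal and Ylvisaker (1975), we expect that when $d\log n/n\to c\in(0,\infty)$, the limit of $X_n$ is a Gumbel variable plus an independent normal variable of mean $-4c/\pi^2$ and variance $8c/\pi^2$. We have not proved this.
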